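# A Short Proof of the MINR and CELL Guarantees for Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract** A defender facing several quantal response attackers must minimize a nonconvex sum of ratios. Chicoisne and Ordóñez approximate this problem by two mixed integer programs, MINR and CELL. They prove that, on uniform grids with $K$ cells, both yield values and strategies within $O(1/K)$ of the optimum. We give a shorter, self-contained proof for the same two programs: 1) one explicit feasible point bounds the value of each program from above, and 2) one line of inequalities bounds the true cost of any of its feasible strategies. The only analytic tool is that a convex function lies below its chords. The bounds are explicit, hold for every $K\ge1$, and improve the error on a fixed instance to $O(1/K^2)$.

**Keywords** Stackelberg Security Games, Quantal Response, Fractional Programming, Piecewise Linear Approximation

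## 1 Introduction

In this work we simplify the error analysis of two solution methods for security games. A defender commits to covering each of $n$ targets with frequency $x_i$. An attacker, who is of type $l$ with probability $\pi^l$, then picks a target according to a logit rule. Whether the defender minimizes expected loss or entropic risk, the problem reduces to [2]

$$
\min_{x\in\mathcal X}\ \sum_{l=1}^p\pi^l\,\frac{\sum_{i=1}^n\beta_i^le^{-\gamma_i^lx_i}\,(a_i^l-b_i^lx_i)}{\sum_{i=1}^n\beta_i^le^{-\gamma_i^lx_i}} . \tag{1}
$$

Yang, Ordóñez and Tambe [8] applied piecewise linear approximation to the case of one attacker. For several attackers, Chicoisne and Ordóñez [2] introduced MINR and CELL. Their main result, Propositions 3 and 6 of [2], states that the optimal value of either program and the true cost of its optimal strategy are within $O(1/K)$ of the optimum, and that MINR gives a lower bound. Bose, Sinha and Mai [1] and Pham et al. [5] obtain $O(1/K)$ guarantees for other discretizations of sums of ratios under Lipschitz assumptions. For MINR and CELL themselves, the only earlier proofs we know are those of [2].

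Those proofs measure interpolation errors additively. For MINR, they pass through an exact reformulation, identify the tight constraints at an optimum, perturb that optimum to restore feasibility, and then estimate two differences of fractions. For CELL, they first prove a multivariate approximation theorem. They then obtain a feasible point implicitly, as the root of a monotone function, and carry the errors through the fractions in both directions.

Two observations make these steps unnecessary.

- The *relative* error in interpolating an exponential does not depend on where the cell lies. For example, at the midpoint of any cell of width $h$, the chord of $e^t$ exceeds the function by the factor $\cosh(h/2)$. Such factors pass directly through sums of positive terms and through quotients, so no solution has to be repaired.
- The weights in CELL are joint distributions with prescribed marginals. Under the product distribution the main constraint factors, and a feasible point can be read off.

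The programs are those of [2], as is the use of convexity to obtain lower bounds. Reading interpolation weights as probabilities is classical, and the product weights are those of bilinear interpolation. The chord estimate in Proposition 1 is the one underlying Hoeffding's inequality [3]. Relative guarantees for piecewise linear approximations of a different logit problem appear in Le and Mai [4]. Quadratic interpolation error for smooth functions is also classical; see [6] for error analysis in separable programming. Our contribution is the short argument that these ingredients give for MINR and CELL.

Section 2 fixes the notation and proves the one inequality we need. Section 3 states the two programs and proves their guarantees. Section 4 concludes.

## 2 Notation and problem formulation

### 2.1 The defender problem

Throughout, $\mathcal X\subseteq[0,1]^n$ is a nonempty polytope, $\pi$ is a probability vector, $\beta_i^l>0$, and $\gamma_i^l,b_i^l\ge0$. The indices range over $1\le i\le n$ and $1\le l\le p$. Put $\Gamma=\max_{i,l}\gamma_i^l$ and $B=\max_{i,l}b_i^l$.

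As in [2], fix $A_l\ge\max_i(b_i^l-a_i^l)$ and define

$$
D_i^l(t)=\beta_i^le^{-\gamma_i^lt},\qquad N_i^l(t)=(A_l+a_i^l-b_i^lt)\,D_i^l(t).
$$

On $[0,1]$ both functions are nonnegative, nonincreasing and convex. For the convexity of $N_i^l$, note that $(N_i^l)''=(\gamma_i^l)^2N_i^l+2\gamma_i^lb_i^lD_i^l\ge0$. Let

$$
N^l(x)=\sum_iN_i^l(x_i),\qquad D^l(x)=\sum_iD_i^l(x_i),
$$

$$
\kappa(x)=\sum_l\pi^l\frac{N^l(x)}{D^l(x)},\qquad \kappa=\min_{x\in\mathcal X}\kappa(x).
$$

Thus $\kappa(x)$ is the objective of (1) plus the constant $\sum_l\pi^lA_l$. Both programs approximate this shifted objective, and subtracting the constant from all values leaves every gap unchanged. Constants in $O(\cdot)$ depend on the instance but not on $K$.

### 2.2 Piecewise linear approximations

Let $t=(t_0,\dots,t_K)$ divide an interval into $K$ equal cells, and let $x$ lie in the interval. A *rounding* of $x$ is a random variable $\tilde x$ with mean $x$ whose values are endpoints of a single cell. A rounding exists, its distribution is determined by $x$, and $|\tilde x-x|$ is at most the cell width. The piecewise linear interpolant of $f$ at $x$ is $\mathbb Ef(\tilde x)$, and

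$$
f(x)\le\mathbb Ef(\tilde x)\qquad\text{if $f$ is convex.} \tag{2}
$$

The programs use the constraints $(\lambda,z)\in LPL(t,K,x)$ of Vielma and Nemhauser [7], which say exactly that *$\lambda$ is the distribution of $\tilde x$*.

For completeness we recall this encoding. The weights satisfy $\lambda\ge0$, $\sum_k\lambda_k=1$ and $\sum_k\lambda_kt_k=x$. The cells carry distinct binary words, with adjacent words differing in one bit, and $z$ is a binary vector. The grid points whose incident cells all have bit $j$ equal to $1$ have total weight at most $z_j$. Those whose incident cells all have bit $j$ equal to $0$ have total weight at most $1-z_j$. A grid point may therefore carry weight precisely when $z$ is the word of an incident cell, so $z$ merely selects the cell.

**Proposition 1** *Let $Y\ge0$ and $Z$ be possibly dependent random variables with $\mathbb EY=y$, $|Y-y|\le h$, $\mathbb EZ=0$ and $|Z|\le\delta$. Then*

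$$
\mathbb E\,[Ye^Z]\le y\cosh\delta+h\sinh\delta .
$$

*Proof* The case $\delta=0$ is trivial. Otherwise, the chord of the exponential over $[-\delta,\delta]$ gives $e^Z\le\cosh\delta+(Z/\delta)\sinh\delta$. Multiply by $Y$, take expectations, and use $\mathbb E[YZ]=\mathbb E[(Y-y)Z]\le h\delta$. □

From now on $t_k=k/K$, and $\tilde x$ is a vector of independent roundings of $x_1,\dots,x_n$ on this grid. Write

$$
c=\cosh(\Gamma/K),\qquad s=\sinh(\Gamma/K).
$$

We have $D_i^l(\tilde x_i)=D_i^l(x_i)e^Z$ with $Z=\gamma_i^l(x_i-\tilde x_i)$. Hence, for every $Y$ as in Proposition 1,

$$
\mathbb E\,[Y D_i^l(\tilde x_i)]\le(cy+sh)\,D_i^l(x_i). \tag{3}
$$

## 3 Solution methods

In each program, the constraints are imposed for all values of their free indices. We write $\widehat\kappa$ for the optimal value and $\bar x\in\mathcal X$ for the strategy in any optimal solution. The feasible sets are compact and the proofs exhibit feasible points, so optimal solutions exist.

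### 3.1 The mixed integer nonlinear reformulation (MINR)

Let $\mathbf 0$ and $\mathbf 1$ be the all-zero and all-one vectors. MINR uses the uniform grid $\tau^l$ with $K$ cells on $[\ln N^l(\mathbf 1),\ln N^l(\mathbf 0)]$. It is thus defined only when every $N^l(\mathbf 1)>0$, which we assume in this subsection. Any choice $A_l>\max_i(b_i^l-a_i^l)$ ensures this. Let $w$ be the largest length of these intervals. Program (5–17) of [2] is

$$
\begin{aligned}
\min\ \ &\sum_l\pi^l\rho_l\\
\text{s.t.}\ \ &x\in\mathcal X,\quad(\lambda^i,z^i)\in LPL(t,K,x_i),\quad(\xi^l,y^l)\in LPL(\tau^l,K,u_l),\\
&N_i^l(x_i)\le\theta_l^i,\qquad\sum_i\theta_l^i\le\sum_k\xi_k^le^{\tau_k^l},\\
&e^{u_l-v_l}\le\rho_l,\qquad e^{v_l}\le\vartheta_l\le\sum_{i,k}\lambda_k^iD_i^l(t_k),\\
&e^{u_l}\in[N^l(\mathbf 1),N^l(\mathbf 0)],\qquad e^{v_l},\vartheta_l\in[D^l(\mathbf 1),D^l(\mathbf 0)],\\
&\rho_l\in[N^l(\mathbf 1)/D^l(\mathbf 0),\ N^l(\mathbf 0)/D^l(\mathbf 1)].
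\end{aligned}\tag{4}
$$

The sums weighted by $\xi$ and $\lambda$ are $\mathbb Ee^{\tilde u_l}$ and $\mathbb ED^l(\tilde x)$, respectively.

**Proposition 2** *For every $K\ge1$, program (4) satisfies*

$$
\widehat\kappa\le\kappa\le\kappa(\bar x)\le\cosh(\Gamma/K)\cosh(w/K)\,\widehat\kappa .
$$

*In particular, $\kappa-\widehat\kappa$ and $\kappa(\bar x)-\kappa$ are nonnegative and $O(1/K^2)$.*

*Proof* Given $x\in\mathcal X$, set

$$
\theta_l^i=N_i^l(x_i),\qquad e^{u_l}=N^l(x),\qquad e^{v_l}=\vartheta_l=\mathbb ED^l(\tilde x),\qquad\rho_l=e^{u_l-v_l},
$$

and let the weights be the distributions of the roundings. The range constraints hold because $N^l$ and $D^l$ are nonincreasing. The other constraints hold with equality or by (2). Also $\rho_l\le N^l(x)/D^l(x)$ by (2). Hence $\widehat\kappa\le\kappa$.

Now take any feasible point, and put $c'=\cosh(w/K)$. Then

$$
N^l(x)\ \le\ \mathbb Ee^{\tilde u_l}\ \le\ c'e^{u_l}\ \le\ c'\rho_l\,\mathbb ED^l(\tilde x)\ \le\ cc'\rho_l\,D^l(x).
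$$

The first and third inequalities come from the constraints. The second is Proposition 1 with $Y=1$ and $Z=\tilde u_l-u_l$, and the fourth is (3) with $Y=1$. Dividing by $D^l(x)$ and averaging over $l$ at an optimal solution gives $\kappa(\bar x)\le cc'\widehat\kappa$. Finally, $\kappa\le\kappa(\bar x)$ because $\bar x\in\mathcal X$, so both gaps are at most $(cc'-1)\kappa=O(1/K^2)$. □

### 3.2 The cell approximation (CELL)

Fix a compact interval $I_l\subset[0,\infty)$ containing the values of $N^l/D^l$ on $[0,1]^n$. The range of $\rho_l$ in (4), which is the one used in [2], qualifies. Let $\tau^l$ now be the uniform grid with $K$ cells on $I_l$, and let $W$ be the largest length of these intervals. Program (24) of [2] is

$$
\begin{aligned}
\min\ \ &\sum_l\pi^l\rho_l\\
\text{s.t.}\ \ &x\in\mathcal X,\quad(\lambda^i,z^i)\in LPL(t,K,x_i),\quad(\xi^l,y^l)\in LPL(\tau^l,K,\rho_l),\\
&0\le\mu_{jk}^{l,i}\le\min\{\xi_j^l,\lambda_k^i\},\qquad\sum_{j,k}\mu_{jk}^{l,i}\,(1,\tau_j^l,t_k)=(1,\rho_l,x_i),\\
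&\sum_{i,k}\lambda_k^iN_i^l(t_k)\le\sum_{i,j,k}\mu_{jk}^{l,i}\,\tau_j^lD_i^l(t_k).
\end{aligned}\tag{5}
$$

The constraints on $\mu^{l,i}$ make it a distribution with mean $(\rho_l,x_i)$ on the corners of one grid rectangle. It is therefore a joint distribution of roundings $\tilde\rho_l$ and $\tilde x_i$. The last constraint reads

$$
\mathbb EN^l(\tilde x)\le\sum_i\mathbb E\,[\tilde\rho_lD_i^l(\tilde x_i)], \tag{6}
$$

where the $i$-th expectation on the right is taken under $\mu^{l,i}$.

There is also a variant with *exact numerators*, in which the left side of (6) is $N^l(x)$. In [2, (31)] it is written, equivalently, using all tangents of the convex functions $N_i^l$.

**Proposition 3** *For every $K\ge1$, program (5) and its variant with exact numerators satisfy*

$$
\widehat\kappa\le c\,\kappa+\frac{sB}{K},\qquad\kappa\le\kappa(\bar x)\le c\,\widehat\kappa+\frac{sW}{K}.
$$

*In particular, $|\widehat\kappa-\kappa|$ and $\kappa(\bar x)-\kappa$ are $O(1/K^2)$. With exact numerators, moreover, $\widehat\kappa\le\kappa$.*

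*Proof* Given $x\in\mathcal X$ and any $\rho_l\in I_l$, the product weights $\mu_{jk}^{l,i}=\xi_j^l\lambda_k^i$ satisfy the constraints on $\mu^{l,i}$ and turn the right side of (6) into $\rho_l\,\mathbb ED^l(\tilde x)$. So

$$
\rho_l=\mathbb EN^l(\tilde x)\,/\,\mathbb ED^l(\tilde x)
$$

is feasible. It lies in $I_l$ because it is a weighted average of values of $N^l/D^l$ on $[0,1]^n$. Summing (3) over $i$, with $Y=A_l+a_i^l-b_i^l\tilde x_i$, bounds its numerator by $cN^l(x)+(sB/K)D^l(x)$. Its denominator is at least $D^l(x)$ by (2). Hence $\widehat\kappa\le c\kappa+sB/K$. With exact numerators, (2) shows that $\rho_l=N^l(x)/D^l(x)$ is feasible, so $\widehat\kappa\le\kappa$.

Now take any feasible point of either variant. Then

$$
N^l(x)\ \le\ \sum_i\mathbb E\,[\tilde\rho_lD_i^l(\tilde x_i)]\ \le\ \Big(c\rho_l+\frac{sW}{K}\Big)D^l(x).
$$

The first inequality follows from (2) and (6), or is the constraint itself in the variant. The second is (3) with $Y=\tilde\rho_l$. Dividing by $D^l(x)$ and averaging over $l$ at an optimal solution gives $\kappa\le\kappa(\bar x)\le c\widehat\kappa+sW/K$. The rates follow because $c-1$ and $s/K$ are $O(1/K^2)$ and $\widehat\kappa$ is bounded. □

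This completes the proof of Propositions 3 and 6 of [2], and of the lower bound asserted there for exact numerators. The following remarks are supplementary.

*Remark 1* For the original rate $O(1/K)$, even Proposition 1 can be dropped. The pointwise bound $Ye^Z\le(y+h)e^\delta$ gives the displayed bounds of Propositions 2 and 3, by the same proofs, with $\cosh$ and $\sinh$ both replaced by $\exp$.

*Remark 2* If $A_l\ge\max_i(2b_i^l-a_i^l)$ for all $l$, then $N^l(\mathbf 1)\ge\frac12e^{-\Gamma}N^l(\mathbf 0)$, so $w\le\Gamma+\ln2$. The factor in Proposition 2, which refers to the shifted objective, is then bounded in terms of $\Gamma$ and $K$ alone.

*Remark 3* It is noted in [2] that CELL applies to other separable fractional programs. The product weights cover that setting too. Suppose that the $N_i^l$ and $D_i^l$ are arbitrary Lipschitz functions, that $D^l>0$ on $[0,1]^n$, and that $I_l$ is a fixed compact interval containing the values of $N^l/D^l$ there. The point constructed in the proof of Proposition 3 remains feasible and has $\rho_l=N^l(x)/D^l(x)+O(1/K)$. At any feasible point, the two sides of (6) are $N^l(x)+O(1/K)$ and $\rho_lD^l(x)+O(1/K)$. Dividing and averaging as before shows that $|\widehat\kappa-\kappa|$ and $\kappa(\bar x)-\kappa$ are $O(1/K)$ for program (5).

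## 4 Conclusions

On uniform grids, the guarantees for MINR and CELL follow from one chord inequality. Each program needs only an explicit feasible point and a chain of inequalities valid on its whole feasible set. For problem (1), this gives explicit errors of order at most $1/K^2$ without changing either program. On a fixed instance, accuracy $\varepsilon$ is therefore reached with $O(\varepsilon^{-1/2})$ cells per variable, compared with the $O(\varepsilon^{-1})$ guaranteed in [2].

## References

1. Bose, A., Sinha, A., Mai, T.: Scalable distributional robustness in a class of non convex optimization with guarantees. arXiv:2205.15624 (2022)
2. Chicoisne, R., Ordóñez, F.: Algorithms for Stackelberg security games. Manuscript
3. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association **58**(301), 13–30 (1963)
4. Le, C., Mai, T.: Constrained assortment optimization under the cross-nested logit model. arXiv:2304.08790 (2023)
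5. Pham, H.G., Duong, N.H., Mai, T., Ta, T.A.: Near-optimal approaches for binary-continuous sum-of-ratios optimization. arXiv:2211.02152. Another version, with M.H. Ha, is titled Joint binary-continuous fractional programming: solution methods and applications
6. Thakur, L.S.: Error analysis for convex separable programs: the piecewise linear approximation and the bounds on the optimal objective value. SIAM Journal on Applied Mathematics **34**(4), 704–714 (1978)
7. Vielma, J.P., Nemhauser, G.L.: Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. Mathematical Programming **128**(1–2), 49–72 (2011)
8. Yang, R., Ordóñez, F., Tambe, M.: Computing optimal strategy against quantal response in security games. In: Proceedings of the 11th AAMAS, vol. 2, pp. 847–854 (2012)
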